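# Equivalence Classes of Markov Boundaries: How Many Solutions Can One Sound List Hold?

Claude

*Autonomous unpublished manuscript*

## Abstract

ChronoEpilogi reports the Markov boundaries of a forecasting target as a list of equivalence classes, from each of which the user picks one series. We show that Composition and Interchangeability, as formally stated by its authors, do not allow such a list to be both sound and complete. We then determine how complete an exactly sound list can be. For stationary Gaussian series with one lag and Interchangeability, the best list holds, in the worst case, a fraction $s^{-\Theta(s^2)}$ of the boundaries, where $s$ is their common size. The guarantee does not depend on the number $N$ of series. For factor models with rational loadings the answer is $2^{-\Theta(s^2)}$ instead. For longer windows we assume that the boundaries are the bases of a matroid. A guarantee independent of $N$ then holds for Gaussian series with any fixed window. With an unrestricted window, the worst-case fraction has order $N^{2-s}$ for each fixed $s\ge3$.

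## 1 Introduction

When many sensors measure a few underlying quantities, many minimal sets of sensors forecast a target equally well. Each such set is a **Markov boundary** (MB). There can be far too many to print, so practitioners need a summary. Vareille et al. [VLTC24] use a particularly readable one. Their algorithm, ChronoEpilogi, attaches a class of substitutes to each member of a reference MB and returns the Cartesian product of the classes.

Their Theorem 3.1 states that this product is exactly the family of MBs under two assumptions, *Composition* and *Interchangeability*. Their Appendix A.2 paraphrases the second assumption as saying that the family is a product. The formal assumption is much weaker. It holds in every noiseless factor model with a generic target, and three series suffice to contradict the theorem as stated (Example 2.2).

A natural repair is to keep the format, insist that every listed solution be an MB, and list as many as possible. We call the fraction listed the **recall**. In this paper we determine how far that repair can go.

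For Gaussian series with one lag, a recall of $s^{-O(s^2)}$ is always available, however many series there are (*Theorem 3.1*). Our main result is that this is optimal up to the constant in the exponent (*Theorem 3.2*). The limit applies to every algorithm with this output format, even one that knows the distribution and has unlimited time. The examples are built from algebraic integers, and rational loadings provably cannot replace them. Finally, under a matroid form of Interchangeability, independence from $N$ survives for every fixed window (*Theorem 3.3*) but is lost when the window may grow (*Theorem 3.4*).

## 2 Preliminaries

We consider a target $T$ and $N$ candidate series that are centered, stationary and jointly Gaussian. Composition then holds automatically [VLTC24, Example 2.3]. Fix a window of $L$ lags. For a set $A$ of series, let $W(A)$ be the linear span of the variables $X_{t-1},\dots,X_{t-L}$, $X\in A$. Let $\mu$ be the conditional mean of $T_t$ given the windows of all candidates.

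The set $A$ is a *Markov blanket* if $T_t$ is independent of the other windows given those of $A$. For Gaussian variables this means $\mu\in W(A)$. The MBs are the minimal blankets, and $\mathcal M$ denotes their family. We assume $\mu\ne0$.

**Assumption 2.1** (Interchangeability [VLTC24, Assumption 2.2]). For all $B,B'\in\mathcal M$ and $X\in B$, there is $Y\in B'$ with $(B'\setminus\{Y\})\cup\{X\}\in\mathcal M$.

**Assumption 2.2** (Exchange). $\mathcal M$ is the family of bases of a matroid.

Exchange implies Interchangeability. For $L=1$ the two are equivalent, and the matroid is that of a real vector configuration (Lemma A.1). Under Exchange all MBs have the same size $s$.

**Definition 2.1** (Sound product, recall). Nonempty classes $C_1,\dots,C_s$ form a *sound product* if every *transversal*, that is, every choice of one series per class, is an MB. The classes are then disjoint. The *size* of the product is $\prod_i|C_i|$. We write $\operatorname{rec}(\mathcal M)$ for the largest size of a sound product divided by $|\mathcal M|$.

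**Example 2.1** (Factor model). Let the *loadings* $v_1,\dots,v_N$ span $\mathbb R^s$, and let $\beta$ lie in no proper subspace spanned by loadings. With independent standard Gaussian white noises $Z_t\in\mathbb R^s$ and $\epsilon_t\in\mathbb R$, put
$$X^i_t=v_i\cdot Z_t,\qquad T_t=\beta\cdot Z_{t-1}+\epsilon_t .$$
For every $L$, a set is a blanket exactly when its loadings span $\beta$, hence $\mathbb R^s$. So the MBs are the bases among the loadings, and Exchange holds. Adding $T$ to the candidates changes nothing, because each of its lags carries a private noise term.

**Example 2.2.** Gauges $X$ and $Y$ measure two rivers, and $U=X+Y$ measures their confluence. Let $\mu=X_{t-1}+2Y_{t-1}$. All three pairs are MBs, but a sound product holds at most two. From the reference $\{X,Y\}$, ChronoEpilogi with perfect tests returns $\{X,U\}\times\{Y,U\}$, which includes the non-blanket $\{U\}$. Discarding repeated picks does not cure this: with a second gauge $U'=U$, the product from the same reference includes $\{U,U'\}$.

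## 3 The Recall of a Sound Product

We start with what is always achievable. All proofs are in Appendices B–D.

**Theorem 3.1** (Guarantee for one lag). *For Gaussian series with $L=1$ that satisfy Interchangeability,*
$$\operatorname{rec}(\mathcal M)\ge(250\,s^{3/2})^{-s^2}.$$
*For a factor model with rational loadings, $\operatorname{rec}(\mathcal M)\ge e^{-s}2^{-s^2}$.*

The proof splits the series into layers and changes coordinates so that each layer is well spread. The classes are then clusters of nearly parallel vectors. In the rational case they are residue classes modulo 2.

**Theorem 3.2** (Matching limits). *For every sufficiently large $s$, there is a factor model with $s$ factors and*
$$\operatorname{rec}(\mathcal M)\le s^{-s^2/400},$$
*and there is one with integer loadings and $\operatorname{rec}(\mathcal M)\le2^{-s^2/50}$. Both satisfy Composition and Exchange for every $L$.*

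In particular, listing all MBs can require $s^{s^2/400}$ sound products.

The loadings in these examples are all the bounded vectors of algebraic integers in a number field. Suppose that most classes of a sound product were large. We fix one vector in each remaining class and draw a random linear map of rank two that kills these vectors. We show that the image of each large class covers almost all lattice points of one box. Some transversal is therefore mapped into a line, so it is not a basis.

**Theorem 3.3** (Fixed window). *For all $s$ and $L$ there is $c(s,L)>0$ such that Gaussian series with $L$ lags that satisfy Exchange have $\operatorname{rec}(\mathcal M)\ge c(s,L)$.*

**Theorem 3.4** (Unrestricted window). *Fix $s\ge3$. Under Exchange, $\operatorname{rec}(\mathcal M)\ge(2e)^{-s}N^{2-s}$. For every large $N$, there is a Gaussian moving-average model with a window $L\le N^{s-1}$ that satisfies Exchange and has $\operatorname{rec}(\mathcal M)=O_s(N^{2-s})$.*

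**Overlapping classes.** One could let classes overlap and discard choices that repeat a series. This gains at most a factor $s^s$, so none of the orders above changes. Indeed, give each series a uniformly random label in $\{1,\dots,s\}$ and keep in $C_i$ only the series labelled $i$. The classes become disjoint, and each choice without repeats survives with probability $s^{-s}$.

## 4 Related work

Lists of equivalence classes are also the output of SES [LAF+16]. The algorithms of [SLLA13] and [BT21] use other representations, which our bounds do not constrain. We know of no earlier quantitative bound on the recall of a sound list.

In matroid language, a sound product is a rank-preserving reduction to a partition matroid on a subset of the elements. Such reductions have been studied for colouring problems [BSY19, BS20].

The closest quantitative results descend from the same-type lemma [BV98]. When bases make up a fraction $e^{-O(s)}$ of all $s$-tuples of a real configuration, Corollary 1.2 of [FPS16] gives recall $s^{-O(s^3)}$. Theorem 3.1 removes the density condition and improves this to the optimal $s^{-O(s^2)}$.

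The upper bounds in that literature [KKP+15, BV23] concern orientation or containment for points in general position, where classes can be replaced by their convex hulls. They do not apply here. Determinants in a sound product may have either sign, and loadings in general position have recall $e^{-O(s)}$. The gap between rational and real loadings shows that the answer depends on arithmetic.

Several tools are borrowed:

- Theorem 3.1 uses principal partitions [Fuj09], radial isotropic position [Bar98, For02] and maximum-volume bases [AK04].
- Theorem 3.2 uses a second-moment argument for random projections in the tradition of [Kau68]. It also uses an inequality from [Kov01] and a reduction to segments credited there to Nazarov.
- Theorem 3.3 uses a linear form of the pinning argument [Mon08].
- The random construction in Theorem 3.4 is modelled on the study of empty boxes in designs [LL16].

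## 5 Conclusions

We have obtained (a) the worst-case recall for Gaussian series with one lag under Interchangeability, up to the constant in the exponent, (b) a separation between rational and real loadings, and (c) under Exchange, a separation between fixed and unrestricted windows.

The results concern exact soundness at the population level. Lists that tolerate a few wrong solutions may hold more. The examples of Theorem 3.2 have very many series, which is unavoidable because $\operatorname{rec}(\mathcal M)\ge N^{-s}$. Our guarantees are existence statements. The cost of finding the classes from data remains open, as does the order of $c(s,L)$ for $L\ge2$.

## A Additional preliminaries

**Lemma A.1.** *Let $L=1$, assume Interchangeability, and let $U$ be the union of the MBs. Then the MBs are exactly the bases of the vector family $(X_{t-1})_{X\in U}$.*

*Proof.* Let $B\in\mathcal M$ and $X\in U\setminus B$. For some $Y\in B$, the vector $\mu$ lies in $W(B\setminus\{Y\})+\mathbb RX_{t-1}$. It does not lie in $W(B\setminus\{Y\})$. Hence $X_{t-1}\in W(B\setminus\{Y\})+\mathbb R\mu\subseteq W(B)$. So $B$ spans $W(U)$, and it is independent by minimality. Conversely, a basis is a blanket. It contains an MB, which is itself a basis, so the two coincide. □

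A matroid of rank $r$ is *$\lambda$-balanced* if it has $\lambda r$ elements and $|A|\le\lambda\operatorname{rk}A$ for every subset $A$.

**Lemma A.2** (Layers). *A loopless matroid $M$ of rank $s$ has a chain of flats $\emptyset=F_0\subset\dots\subset F_k$, ending at the ground set, whose layers $M_j=(M|F_j)/F_{j-1}$ are $\lambda_j$-balanced of rank $r_j$. If each $M_j$ has a sound product of size at least $\gamma_j\lambda_j^{r_j}$, then the recall of $M$ is at least $e^{-s}\prod_j\gamma_j$.*

*Proof.* Choose a flat $F_j\supsetneq F_{j-1}$ maximizing
$$\lambda_j=\frac{|F_j|-|F_{j-1}|}{\operatorname{rk}F_j-\operatorname{rk}F_{j-1}}.$$
Maximality shows that $M_j$ is $\lambda_j$-balanced and that $\lambda_1\ge\lambda_2\ge\cdots$.

Suppose a basis has $b_j$ elements in layer $j$. Then $b_1+\dots+b_j\le r_1+\dots+r_j$, with equality at $j=k$. Hence $\prod\lambda_j^{b_j}\le\prod\lambda_j^{r_j}$. Summing over these vectors $b$, the number of bases is at most
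$$\sum_b\prod_j\frac{(\lambda_jr_j)^{b_j}}{b_j!}\le\frac{s^s}{s!}\prod_j\lambda_j^{r_j}\le e^s\prod_j\lambda_j^{r_j}.$$
A union of bases of the layers is a basis of $M$, so the products of the layers combine into a sound product. □

Loops belong to no basis, and we delete them whenever we apply this lemma. We also use three published results.

**Lemma A.3** ([Edm70]). *The convex hull of the indicator vectors of the bases of a rank-$r$ matroid consists of the vectors $x\ge0$ of total mass $r$ with $x(A)\le\operatorname{rk}A$ for all $A$.*

In particular, a $\lambda$-balanced matroid has a random basis that contains each element with probability $1/\lambda$.

**Lemma A.4** ([FPS16, Theorem 1.1]). *Let $P_1,\dots,P_r\subset\mathbb R^d$ be finite. Suppose a Boolean combination of $k$ polynomial inequalities of degree at most $D$ holds on a fraction $\varepsilon$ of $\prod P_i$. Then it holds on all of some $\prod P_i'$ with $P'_i\subseteq P_i$ and $|P_i'|\ge c|P_i|$, where $c=c(r,d,k,D,\varepsilon)>0$.*

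**Lemma A.5** ([Kov01, Lemma 1]). *There is an absolute constant $C_0\ge1$ with the following property. If $\phi$ is entire, $\phi(0)=1$, and $|\phi(z)|\le M$ for $|z|\le4$, then every $E\subseteq[0,1]$ of positive measure satisfies $\sup_E|\phi|\ge(|E|/C_0)^{\log_2M}$.*

## B Proof of Theorem 3.1

Minors of real or rational configurations are again real or rational. By Lemmas A.1 and A.2, it suffices to treat a $\lambda$-balanced family of vectors $v_i$ in dimension $r$.

**Real vectors.** For invertible $A$, put
$$\Psi(A)=\lambda^{-1}\sum_i\log\|Av_i\|-\log|\det A|.$$
Averaging Hadamard's inequality over the random basis of Lemma A.3 shows that $\Psi$ is bounded below. Choose $A$ within $0.1$ of the infimum, and set $u_i=Av_i/\|Av_i\|$. Composing $A$ with the map that doubles a unit direction $x$ gives
$$\frac1{2\lambda}\sum_i\log\bigl(1+3(u_i\cdot x)^2\bigr)\ge\log2-0.1 .$$
Hence $\sum_i(u_i\cdot x)^2\ge\lambda/3$ for every unit $x$.

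Let $\delta=1/(3r^{3/2})$. Partition the sphere into at most $(5/\delta)^r$ cells of diameter at most $\delta$. Call a cell, and the $u_i$ in it, *heavy* if it contains at least $(\lambda/6)(\delta/5)^r$ of the $u_i$. At most $\lambda/6$ vectors are not heavy. So for every unit $x$, some heavy $u_i$ has $(u_i\cdot x)^2\ge1/(6r)$.

Choose $r$ heavy vectors as the rows of a matrix $D$ so as to maximize $|\det D|$. By Cramer's rule, every heavy vector is a combination of these rows with coefficients in $[-1,1]$. Thus $\|Dx\|_1\ge1/\sqrt{6r}$ and $\|Dx\|\ge1/(\sqrt6\,r)$ for all unit $x$.

Moving each row within its cell changes $D$ by at most $\delta\sqrt r=1/(3r)$ in operator norm, so $D$ stays invertible. The $r$ cells therefore form a sound product, with $\gamma=6^{-r}(15r^{3/2})^{-r^2}$. Lemma A.2 gives recall at least $(6e)^{-s}(15s^{3/2})^{-s^2}\ge(250s^{3/2})^{-s^2}$.

**Rational vectors.** Define $\Psi$ on $GL_r(\mathbb Q)$ using the 2-adic absolute value, the 2-adic maximum norm and base-2 logarithms. It is bounded below as before and takes values in a discrete set, so it has a minimizer $A$. Scale each $Av_i$ to a primitive integer vector and let $\bar u_i\in\mathbb F_2^r$ be its residue.

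Every hyperplane of $\mathbb F_2^r$ misses at least $\lambda$ of the $\bar u_i$. To see this, apply an element of $GL_r(\mathbb Z)$, which preserves $\Psi$, to make the hyperplane $\{x_1=0\}$. If it misses $k$ residues, halving the first row of $A$ changes $\Psi$ by $k/\lambda-1$, which must be nonnegative.

Residue classes with fewer than $\lambda2^{-r}$ vectors hold fewer than $\lambda$ vectors in total. The other residues therefore span $\mathbb F_2^r$. Any $r$ independent ones give a sound product, since all its determinants are odd. So $\gamma=2^{-r^2}$, and Lemma A.2 finishes the proof. □

## C Proof of Theorem 3.2

Let $s$ exceed a large absolute constant and put $\nu=s^{1/8}$. Let $K$ be a totally real number field of degree $n\le\nu$, with ring of integers $\mathcal O$ and real embeddings $\sigma$. Let $q\in[2,\nu]$ be such that every nonzero proper ideal $\mathfrak a$ has norm $\operatorname{Nm}\mathfrak a\ge q$. Define
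$$E_R=\{v\in\mathcal O^s:\ |\sigma v_j|\le R\text{ for all }\sigma,j\}.$$

**Proposition C.1.** *For all sufficiently large $R$, if $C_1,\dots,C_s\subseteq E_R$ are nonempty and every transversal is a basis of $K^s$, then more than $s/6$ of the classes have $|C_i|<q^{-s/8}|E_R|$.*

*Proof of Theorem 3.2 from the proposition.* Use as loadings the image of $E_R$ under one embedding, which preserves linear independence. A proper subspace contains a fraction $O(R^{-n})$ of $E_R$. So $|\mathcal M|\ge|E_R|^s/(2\,s!)$ for large $R$, and
$$\operatorname{rec}(\mathcal M)\le2\,s!\,q^{-s^2/48}.$$
Taking $K=\mathbb Q$ and $q=2$ gives the integer example.

For the other example, take a prime $\ell\in[\nu+1,2\nu+1]$ and $K=\mathbb Q(\cos(2\pi/\ell))$, of degree $(\ell-1)/2\le\nu$. A prime ideal above $p\ne\ell$ has norm $p^k$, where $k$ is the order of $p$ in $(\mathbb Z/\ell)^\times/\{\pm1\}$. This norm is $\pm1$ modulo $\ell$, hence at least $\ell-1$. The prime above $\ell$ has norm $\ell$. So we may take $q=\nu$, and $2\,s!\,s^{-s^2/384}\le s^{-s^2/400}$ for large $s$. □

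### C.1 Setup

Suppose the conclusion of the proposition fails. Put $f=\lfloor s/6\rfloor$ and $m=s-f$. Choose $m$ classes of density at least $q^{-s/8}$ and call them *large*. Fix one vector in each of the other $f$ classes, and let $F\subset K^s$ be their span.

Throughout, $s$ and $K$ are fixed and $R\to\infty$. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on $s$ and $K$, but they are uniform in the classes and in $F$.

The embeddings make $\mathcal O$ a lattice in $\mathbb R^n$, of covolume $\Delta$ say. An ideal $\mathfrak a$ has covolume $\Delta\operatorname{Nm}\mathfrak a$. We use two standard facts: there are $O(x)$ ideals of norm at most $x$, and $\sum_{\mathfrak a}(\operatorname{Nm}\mathfrak a)^{-2}\le\zeta(2)^n\le2^n$.

Let $\pi_\sigma$ be the orthogonal projection of $\mathbb R^s$ onto $(\sigma F)^\perp$. Let
$$\Xi=\{\xi\in\mathcal O^s:\ \xi\cdot F=0\}.$$
This is a full lattice in $\bigoplus_\sigma(\sigma F)^\perp$. Since $\mathcal O^s/\Xi$ is torsion-free, $\Xi$ is also a direct summand of $\mathcal O^s$ of rank $m$. For $v\in\mathcal O^s$ define
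$$d_\sigma(v)=\frac{\|\pi_\sigma\sigma v\|}{R\sqrt s},\qquad I(v)=\{\xi\cdot v:\xi\in\Xi\}.$$
If $v\notin F$, the ideal $I(v)$ and all $d_\sigma(v)$ are nonzero, and we put
$$w(v)=\frac{\operatorname{Nm}I(v)}{\prod_\sigma d_\sigma(v)}.$$
Set $w=0$ on $F$. The weight $w(v)$ will measure how likely a random $\xi\in\Xi$ is to kill $v$. Call $v\notin F$ *exceptional* if $I(v)\ne\mathcal O$ or some $d_\sigma(v)<1/(5\nu)$.

### C.2 Exceptional differences are negligible

In this subsection $v=a-a'$, with $a,a'$ independent and uniform in $E_R$. Then $d_\sigma(v)\le2$, and each value of $v$ has probability $O(R^{-ns})$.

**Lemma C.2.** *For $w_0\ge1$, we have $\mathbb E[w^2;\,w>w_0]=O(1/w_0)+o(1)$.*

*Proof.* We first record three estimates.

(i) *Both $w(v)$ and $\operatorname{Nm}I(v)$ are $O(R^{n(f+1)})$ for $v\notin F$.* By Cramer's rule, $\Xi$ contains a $K$-basis of $F^\perp$ whose vectors have length $O(R^f)$. One of them has $\xi\cdot v\ne0$. Then
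$$\operatorname{Nm}I(v)\le\prod_\sigma|\sigma(\xi\cdot v)|=O(R^{n(f+1)})\prod_\sigma d_\sigma(v).$$

(ii) *If $0<\delta_\sigma\le2$ and $\prod\delta_\sigma\ge R^{-n}$, then $\mathbb P(d_\sigma\le\delta_\sigma\text{ for all }\sigma)=O(\prod\delta_\sigma^m)$.* Minkowski's theorem gives a nonzero $x\in\mathcal O$ with $|\sigma x|=O(\delta_\sigma R)$. Since $x\mathcal O^s\subseteq\mathcal O^s$, the lattice $\mathcal O^s$ has a fundamental domain whose $\sigma$-component has size $O(\delta_\sigma R)$. Comparing volumes shows that the event contains $O(\prod_\sigma R^s\delta_\sigma^m)$ values of $v$.

(iii) *$\mathbb P(I(v)\subseteq\mathfrak a)$ is $O((\operatorname{Nm}\mathfrak a)^{-m})$ if $\operatorname{Nm}\mathfrak a\le R^n$, and is $O(R^{-nm})$ if $\mathfrak a$ is a prime of larger norm.* Because $\Xi$ is a direct summand, the condition defines a subgroup of index $(\operatorname{Nm}\mathfrak a)^m$ containing $\mathfrak a\mathcal O^s$. In the first case, Minkowski's theorem gives a nonzero $x\in\mathfrak a$ of size $O(R)$, and we compare volumes as in (ii). In the second case, $m$ coordinates of $v$ are determined modulo $\mathfrak a$ by the others. Distinct elements of a residue class differ by more than $R$ in some embedding, so each of these coordinates has $O(1)$ possible values.

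Now let $1\le Y\le R^{n/2}$. If $w\ge Y^2$, then $\prod d_\sigma\le1/Y$ or $\operatorname{Nm}I(v)\ge Y$.

In the first case there are powers of two $\delta_\sigma\in[d_\sigma,2]$ with $1/Y\le\prod\delta_\sigma\le2^n/Y$. There are $O(\log^n(2Y))$ such vectors $(\delta_\sigma)$. By (ii), this case has probability $O(Y^{1-m})$.

In the second case $I(v)$ has a divisor of norm in $[Y,Y^2]$ or a prime divisor of norm above $Y$. By (i) and (iii), this case has probability $O(Y^{1-m})+O(R^{n(f+1-m)})$. That is $O(Y^{1-m})$, since $m\ge2f+1$.

Thus $\mathbb P(w\ge x)=O(x^{-(m-1)/2})$ for $1\le x\le R^n$, and values in $(w_0,R^n]$ contribute $O(1/w_0)$. By (i), larger values contribute $O(R^{2n(f+1)-n(m-1)/2})$. This is $o(1)$ because $m-1>4(f+1)$. □

**Lemma C.3.** *$\mathbb E[w^2;\ v\text{ exceptional}]\le q^{-3s/4}+o(1)$.*

*Proof.* By Lemma C.2, it suffices to prove this on the event $w\le w_0$ for each fixed $w_0$. On that event $I(v)$ ranges over finitely many ideals, and each $d_\sigma$ is bounded away from zero.

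Condition on $a'$. For a fixed ideal $\mathfrak a$, the residue of $a$ modulo $\mathfrak a$ and the vectors $\sigma a/R\in[-1,1]^s$ become independent and uniform as $R\to\infty$. After truncating $d_\sigma^{-2}$, our integrands involve only bounded Lipschitz functions and indicators of convex sets, with bounds independent of $F$ and $a'$. We may therefore compute in the limit, where $I(v)\subseteq\mathfrak a$ has probability $(\operatorname{Nm}\mathfrak a)^{-m}$.

The uniform density on $[-1,1]^s$ is at most $(\pi e/2)^{s/2}$ times the standard Gaussian density. A ball of radius $\delta\sqrt s$ in $\mathbb R^m$ has Gaussian measure at most $(e\delta^2s/m)^{m/2}$. Since $s\le1.2m$, the limit law satisfies $\mathbb P(d_\sigma\le\delta)\le(5\delta)^m$. Integration gives
$$\mathbb E\,d_\sigma^{-2}\le30,\qquad\mathbb E[d_\sigma^{-2};\ d_\sigma<1/(5\nu)]\le30\,\nu^{2-m}.$$
The limiting expectation is therefore at most
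$$30^n\Bigl(\sum_{\mathfrak a\ne\mathcal O}(\operatorname{Nm}\mathfrak a)^{2-m}+n\nu^{2-m}\Bigr)\le2\cdot60^nq^{4-m}.$$
This is at most $q^{-3s/4}$, because $m\ge5s/6$ and $n\le s^{1/8}$. □

### C.3 A random map of rank two

Put $S=R^{f+2}$ and $H=SR\sqrt s$. Draw $\xi,\eta\in\Xi$ independently, with probabilities proportional to $\exp(-\pi\|\cdot\|^2/S^2)$. Define the $K$-linear map
$$G(v)=(\xi\cdot v,\ \eta\cdot v).$$
It vanishes on $F$. For $v\in\mathcal O^s$, the point $G(v)/H$ lies in the lattice $\Lambda=\mathcal O^2/H\subset\mathbb R^{2n}$, of covolume $\tau=\Delta^2/H^{2n}$.

Let $v\in E_{2R}\setminus F$ and $\Xi_v=\{\xi\in\Xi:\xi\cdot v=0\}$. By Cramer's rule, both $\Xi$ and $\Xi_v$ contain full-rank sets of vectors of length $O(R^{f+1})=o(S)$. Gaussian sums over them are thus Riemann sums whose mesh tends to zero uniformly. This has two consequences.

First, $\xi/S$ and $\eta/S$ tend to independent Gaussians with density $e^{-\pi\|x\|^2}$. So $G$ has rank two with probability $1-o(1)$. Also, the coordinates of $G(v)/H$ are asymptotically independent Gaussians, and the two indexed by $\sigma$ have Fourier transform $\exp(-\pi d_\sigma(v)^2t^2)$.

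Second,
$$\mathbb P(\xi\cdot v=0)=(1+o(1))\,S^{-n}\,\frac{\operatorname{covol}\Xi}{\operatorname{covol}\Xi_v}.$$
The ratio is the covolume of the projection of $\Xi$ orthogonal to $\Xi_v$. That projection is isometric to $\{(\sigma y/\|\pi_\sigma\sigma v\|)_\sigma:y\in I(v)\}$. So the probability is $(1+o(1))\Delta w(v)/H^n$, and
$$\tau^{-1}\,\mathbb P(G(v)=0)=(1+o(1))\,w(v)^2.\tag{1}$$

For a large class $C$, let $p$ be the law on $\Lambda$ of $G(a)/H$, with $a$ uniform in $C$. Let $\hat p(t)=\sum_yp(y)e^{-2\pi it\cdot y}$ and $Q=[-\nu^5,\nu^5]^{2n}$. Define the low-frequency part of $p/\tau$ and its error by
$$g(y)=\int_Q\hat p(t)e^{2\pi it\cdot y}\,dt,\qquad\mathcal E=\tau\sum_{y\in\Lambda}|p(y)/\tau-g(y)|^2 .$$

**Lemma C.4.** *For large $R$, there is a map $G$ of rank two such that every large class has $\mathcal E\le e^{-s/10}$ and $p(J)\ge1/2$, where $J=[-\nu,\nu]^{2n}$.*

*Proof.* For large $R$, the cube $Q$ lies in a fundamental domain of the lattice dual to $\Lambda$. Parseval's identity gives $\mathcal E=\tau^{-1}\sum p(y)^2-\int_Q|\hat p|^2$. Hence $\mathbb E_G\,\mathcal E$ is the average, over $v=a-a'$ with $a,a'\in C$, of
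$$\tau^{-1}\,\mathbb P(G(v)=0)-\int_Q\mathbb E_G\,e^{-2\pi it\cdot G(v)/H}\,dt.$$
The integral equals $\int_Q\prod_\sigma e^{-\pi d_\sigma^2\|t_\sigma\|^2}dt+o(1)$, with $t_\sigma\in\mathbb R^2$. There are three cases.

- *$v\in F$.* This has probability $O(R^{-nm})$, while $\tau^{-1}=O(R^{2n(f+3)})$. The contribution is at most $o(1)$.
- *$v$ is exceptional.* The law of $(a,a')$ is at most $q^{s/4}$ times the uniform law on $E_R^2$. By (1) and Lemma C.3, the contribution is at most $q^{-s/2}+o(1)$.
- *All other $v$.* Here $w^2=\prod d_\sigma^{-2}\le(5\nu)^{2n}$ equals the Gaussian integral over all of $\mathbb R^{2n}$. By (1), only the part outside $Q$ remains. Since $d_\sigma\nu^5\ge\sqrt s/5$, the contribution is at most $(5\nu)^{2n}\,2n\,e^{-\pi s/25}+o(1)$.

So $\mathbb E_G\,\mathcal E\le e^{-s/9}$. Every $a\in E_R$ has $d_\sigma(a)\le1$, so also $\mathbb E_G[1-p(J)]\le2ne^{-\pi\nu^2}+o(1)$. By Markov's inequality and a union bound over the classes, the conclusion fails with probability at most $se^{-s/90}+4nse^{-\pi\nu^2}+o(1)<1$. □

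### C.4 Each large class covers almost all of the box

**Lemma C.5.** *For this $G$ and large $R$, each large class has $p(y)>0$ on all but a fraction less than $1/s$ of $J\cap\Lambda$.*

*Proof.* Put $\varepsilon=e^{-s/40}$, so that $\mathcal E\le\varepsilon^4$. The volume of $J$ satisfies $1\le|J|\le e^{\nu^2}$, and $\tau\,\#(J\cap\Lambda)=(1+o(1))|J|$. By Cauchy–Schwarz,
$$\tau\sum_{y\in J\cap\Lambda}|g(y)|\ge\tfrac12-\varepsilon^2\sqrt{2|J|}\ge\tfrac13 .$$
So some $y_0\in J$ has $|g(y_0)|\ge1/(4|J|)$.

For $y_1\in J$, the function $\phi(z)=g(y_0+z(y_1-y_0))/g(y_0)$ is entire. On $Q$ we have $|\hat p|\le1$ and $|t\cdot(y_1-y_0)|\le4\nu^7$. Hence, for $|z|\le4$,
$$|\phi(z)|\le4|J|\,|Q|\,e^{32\pi\nu^7}\le2^{160\nu^7}.$$
Suppose $|g|\le2\varepsilon$ on a fraction at least $1/(8ns)$ of the segment from $y_0$ to $y_1$. Lemma A.5 would give
$$8|J|\,e^{-s/40}\ge(8C_0ns)^{-160\nu^7}.$$
This is false for large $s$, since $\nu^7=s^{7/8}$.

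Now integrate in polar coordinates around $y_0$. The normalized radial density $2n\,u^{2n-1}$ on $[0,1]$ is at most $2n$. So $|g|\le2\varepsilon$ on at most a fraction $1/(4s)$ of the volume of $J$. The Lipschitz constant of $g$ is bounded independently of $R$, and the mesh of $\Lambda$ tends to zero. Therefore $|g|\le\varepsilon$ on at most a fraction $1/(4s)+o(1)$ of $J\cap\Lambda$.

Every other point with $p(y)=0$ adds at least $\tau\varepsilon^2$ to $\mathcal E$. Such points form a fraction at most $2\varepsilon^2$ of $J\cap\Lambda$. The two fractions sum to less than $1/s$. □

*Proof of Proposition C.1.* By Lemma C.5, the images under $G$ of all the large classes share a point. Pick a preimage in each, and add the $f$ fixed vectors, which $G$ kills. This transversal is a basis of $K^s$, and its image spans at most a line. That contradicts $\operatorname{rank}G=2$. □

## D Proofs for longer windows

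### D.1 Proof of Theorem 3.3

Consider one layer from Lemma A.2, of rank $r$. Let $B_0$ be a union of bases of the other layers, and work modulo $W(B_0)$. By Exchange, a tuple $(y_1,\dots,y_r)$ from the layer is a basis of the layer exactly when $\mu\in\sum_iW(y_i)$. Since the layer is balanced, a uniform tuple is a basis with probability at least $r!/r^r\ge\varepsilon:=e^{-r}$.

The spaces $W(y)$ together may have unbounded dimension, so we first reduce it. Draw $x_1,x_2,\dots$ independently and uniformly from the layer. Put
$$P_k=\mathbb R\mu+\sum_{i\le k}W(x_i),\qquad h(k)=\mathbb E\dim(P_{k+1}/P_k).$$
The function $h$ is nonincreasing and takes values in $[0,L]$. The nonnegative integer
$$D_k=\sum_{i=1}^r\dim\bigl((W(x_{k+i})+P_k)/P_k\bigr)-\dim(P_{k+r}/P_k)$$
has expectation at most $r(h(k)-h(k+r))$. By telescoping, some $k\le r\lceil2rL/\varepsilon\rceil$ has $\mathbb ED_k\le\varepsilon/2$. Fix a value $P$ of $P_k$ for which this holds conditionally. Its dimension is bounded in terms of $r$ and $L$.

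At least a fraction $\varepsilon/2$ of the tuples $y_i=x_{k+i}$ are then bases with $D_k=0$. For such a tuple, write $\mu=\sum w_i$ with $w_i\in W(y_i)$. The spaces $W(y_i)$ are independent modulo $P$, and $\mu\in P$. So every $w_i$ lies in $P$, and
$$\mu\in\sum_i\bigl(W(y_i)\cap P\bigr).\tag{2}$$

Encode each $y$ by its index and a $\dim P\times L$ matrix spanning $W(y)\cap P$. Condition (2) compares two ranks, so it is semi-algebraic with complexity bounded in terms of $r$ and $L$. Lemma A.4 gives classes on whose product (2) holds, each containing a fraction $c'(r,L)>0$ of the layer. Every tuple satisfying (2) is a basis of the layer. Lemma A.2 finishes the proof. □

### D.2 Proof of Theorem 3.4

**Guarantee.** A layer of rank one is a single class, with $\gamma=1$. In a $\lambda$-balanced layer of rank $r\ge2$, fix $r-2$ independent elements as singleton classes. At least $2\lambda$ elements lie outside their closure, and the hyperplanes containing that closure partition them into parts. Each hyperplane misses at least $\lambda$ elements.

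If some part has size at least $\lambda/2$, take it as a class. Otherwise merge parts into a class of size in $[\lambda/2,\lambda)$. In both cases the remaining parts form a last class of size at least $\lambda$. The product is sound, with $\gamma=\lambda^{2-r}/2\ge N^{2-r}/2$. Since $\sum_j\max(r_j-2,0)\le s-2$, Lemma A.2 gives the bound.

**A matroid with only small products.** Put $\Omega=\binom Ns$, and draw $k=\lfloor\Omega/(8sN)\rfloor$ independent uniform $s$-sets. A draw *blocks* the $s$-sets that share exactly $s-1$ elements with it; there are at most $sN$ of them. Keep a draw unless an earlier draw blocks it. Distinct kept sets share at most $s-2$ elements. The $s$-sets that were not kept are therefore the bases of a sparse paving matroid, and they number at least $\Omega/2$.

Fix disjoint classes with $V$ transversals. The numbers of transversals blocked by the individual draws are independent, lie in $[0,sN]$, and have total mean at most $V/8$. By Chernoff's bound, their sum reaches $V/2$ with probability at most $e^{-V/(5sN)}$. Until it does, each draw is an unblocked transversal with probability at least $V/(2\Omega)$, and such a draw makes the product unsound. For large $N$, the product is thus sound with probability at most
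$$e^{-V/(5sN)}+e^{-kV/(2\Omega)}\le2e^{-V/(20sN)}.$$
There are at most $(s+1)^N$ lists of disjoint classes. So for some outcome, every sound product has $V\le20sN(N\log(s+1)+1)$. The recall of this matroid is $O_s(N^{2-s})$.

**Realization.** Let $H_1,\dots,H_L$ be the hyperplanes of the matroid, so that $L\le N^{s-1}$. Put $p_i(z)=\prod_{j:\,i\in H_j}(z-j)$. With the backshift operator $\mathsf B$ and independent scalar Gaussian white noises $Z$ and $\epsilon$, define
$$X^i_t=p_i(\mathsf B)Z_t,\qquad T_t=Z_{t-1}+\epsilon_t.$$
Then $Z_{t-1}\in W(A)$ exactly when $1=\sum_{i\in A}c_ip_i$ for polynomials $c_i$ of degree less than $L$.

If $A\subseteq H_j$, evaluation at $j$ rules this out. Otherwise the $p_i$ with $i\in A$ have no common root, so a Bézout identity exists. Let $p_{i_0}$ have the largest degree $d\le L$ among them. The case $d=0$ is immediate. If $d\ge1$, reduce the other coefficients modulo $p_{i_0}$, absorbing the quotients into $c_{i_0}$. Then $c_{i_0}p_{i_0}$ has degree less than $2d$, so all coefficients have degree less than $d$.

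Hence $\mu=Z_{t-1}$, the blankets are the spanning sets of the matroid, and the MBs are its bases. □
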